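# Online Resource Allocation with Adversarial Machine Variability: The Exact Competitive Ratio of Hierarchical Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximation jobs earn a concave utility from the work they receive before a deadline. We ask how much of the offline optimal utility a scheduler can retain when both job arrivals and machine service rates are arbitrary. We answer this question exactly for nested clusters, in which each job is confined to one unit of a machine hierarchy. For every finite set of marginal utilities, the optimal competitive ratio is the value of an explicit linear program. A primal solution of the program defines a scheduler, and a dual solution defines a random process of machine failures on which no scheduler does better. Over all concave utilities, the optimal ratio is exactly $2/e\approx0.736$. With indivisible machines and bandit feedback, these ratios are attained up to an additive term of order $\sqrt T$ over $T$ slots, whereas any larger ratio forces linear regret. The scheduler comes from a general reduction of utility maximization to throughput maximization, whose loss factor is therefore the best possible.**

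***Index Terms*—Approximation jobs, machine variability, competitive ratio, online matching, bandit feedback.**

## I. Introduction

Many analytics and learning jobs remain useful when executed only in part, with diminishing returns on further work. The machines that run them slow down and fail unpredictably. A scheduler must therefore decide whether to serve a valuable job now, or to postpone it and rely on capacity that may never arrive.

Xu *et al.* [1] studied this problem when the service rates of each machine are independent and identically distributed over time. They obtained sublinear regret for jobs that share an arrival time and a deadline. They noted that their bound need not be sublinear for general arrivals, and they named adversarial rates as the next step. Such rates matter because real outages persist and affect whole groups of machines. Jobs are often tied to the same groups, such as racks or zones, by the location of their data.

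With arbitrary rates, the right target is the largest fraction of the optimum that can be guaranteed. Online matching methods give $1-1/e$ [9], [10]. Their worst cases, however, are instances in which even the total completed work, or *throughput*, cannot be maximized online. In a hierarchy, throughput can be maximized online, and the whole difficulty comes from differences in utility. This paper determines the cost of that difficulty. The contributions are as follows.

- After reviewing related work in Section II, we state the main result in Section III. The optimal ratio of nested clusters is the value of a linear program for each finite set of marginal utilities, and it equals $2/e$ for unrestricted utilities.
- In Section IV, we convert throughput schedulers into schedulers for concave utilities, and we implement the result under bandit feedback.
- In Section V, we realize every dual solution of the program as a failure process on a tree. This gives the matching impossibility result, even when all jobs and the law of the failures are known in advance.
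- Before concluding in Section VII, we treat budgets in Section VI. Per-slot budgets admit the ratio $2/e$ under a common deadline and exactly $1-1/e$ under arbitrary deadlines. Lifetime budgets admit no constant ratio.

## II. Related Work

Scheduling with partial values has mostly been studied with known capacity. Zheng and Shroff [2] gave constant-competitive algorithms for concave utilities. For one processor and capped linear utilities, Chin and Fung [3] achieved $1-1/e$ and ruled out ratios above $4/5$. The same bounds hold for randomized packet scheduling [4], and a recent paper lists them as the best known [5]. Bienkowski *et al.* [6] considered queues in which only the order of deadlines is known, which corresponds to unknown capacity. They showed that $1-1/e$ is optimal there for memoryless algorithms against an adaptive adversary.

In online matching, $1-1/e$ is optimal on general bipartite graphs [7], [8]. The guarantee extends to concave returns [9] and to general diminishing-returns objectives [10]. Feng *et al.* [11] gave a recursive hard instance with interval neighborhoods, and Section VI uses a construction of that type. Ma and Simchi-Levi [12] obtained tight ratios as a function of a given set of prices, in a model with unrestricted eligibility. Server hierarchies have been studied for load balancing [13]. We know of no earlier tight ratio for concave utilities on a hierarchy.

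Several of our tools are classical. Slicing an objective by marginal value is standard (see [10]), as is greedy optimization over polymatroids [14]. Our two throughput rules are versions of Hoffman's greedy rule [15] and of the level algorithm [16]. Martingales that grow until they drop to zero are the extremal examples for prophet inequalities [17]. Our rounding uses Blackwell's potential argument [18].

## III. System Model and Problem Formulation

There are $M$ machines, $N$ jobs and $T$ slots. Machine $i$ has price $p_i>0$ and can deliver work $\theta_i^t\in[0,1]$ in slot $t$. The rates form an arbitrary sequence.

Job $j$ is active in the slots $a_j<t\le d_j$, and $J_t$ denotes the set of active jobs. On arrival, the job reveals:

- a nonempty set $S_j$ of eligible machines;
- a per-slot budget $\beta_j\in(0,\infty]$;
- a concave, nondecreasing, $L$-Lipschitz utility $f_j$ with $f_j(0)=0$.

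We may take $f_j$ to be constant beyond $M(d_j-a_j)$. Let $h_j$ be its right derivative. An instance *has slopes in* $W\subseteq(0,\infty)$ if every positive value of every $h_j$ lies in $W$.

### A. Problem formulation

Let $x_j^i(t)\ge0$ be the share of machine $i$ given to job $j$. It must be zero unless $j\in J_t$ and $i\in S_j$. Write $y_j(t)=\sum_i\theta_i^tx_j^i(t)$ and $X_j=\sum_ty_j(t)$. The offline optimum OPT is the value of

$$\max\sum_jf_j(X_j)\quad\text{s.t.}\quad\sum_jx_j^i(t)\le1,\qquad\sum_ip_ix_j^i(t)\le\beta_j.\tag{P1}$$

The set $\mathcal Y_t$ of feasible vectors $y(t)$ is compact, convex and closed downward. For a set $A$ of jobs, we write $y(A)=\sum_{j\in A}y_j$.

An instance is **nested** if all $\beta_j=\infty$ and, whenever two jobs share an eligible machine, they can be named $j,k$ so that

$$S_j\subseteq S_k\quad\text{and}\quad d_j\le d_k.\tag{1}$$

One example is a machine hierarchy with a common deadline, where each $S_j$ is a subtree. Another is a single pool of machines with arbitrary deadlines. Arrival times are unrestricted in both.

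### B. Objective and Performance Metrics

A *fluid scheduler* sees the current rates and then chooses fractional shares. A *bandit scheduler*, as in [1], chooses binary shares first and then sees only the rates of the machines it used. Neither knows the future. Every bandit scheduler is also a fluid scheduler.

If a scheduler earns ALG, its $\alpha$-regret is $\alpha\,\mathrm{OPT}-\mathrm{ALG}$. It is $\alpha$-competitive if its expected $\alpha$-regret is never positive.

### C. A linear program for the competitive ratio

Let $W=\{w_1>\dots>w_n\}$, and put $w_{n+1}=0$ and $\Delta_k=w_k-w_{k+1}$. The indices below range over $1\le\ell\le k\le n$ and $1\le r\le n+1$, and all variables are nonnegative. Define $c(W)$ as the value of

$$\begin{aligned}\max\ c\quad\text{s.t.}\quad&\sum_{k\ge\ell}\phi_{\ell k}\le1,\qquad\sum_k\chi_{rk}\le w_r,\\&(w_\ell-w_r)^+\phi_{\ell k}+\chi_{rk}\ge c\,\Delta_k.\end{aligned}\tag{P2}$$

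This program is feasible and bounded. Hence $c(W)$ is also the value of its dual,

$$\begin{aligned}\min\ \sum_\ell V_\ell+\sum_rw_rC_r\quad\text{s.t.}\quad&\sum_r(w_\ell-w_r)^+u_{\ell rk}\le V_\ell,\qquad\sum_{\ell\le k}u_{\ell rk}\le C_r,\\&\sum_{\ell,r,k}\Delta_ku_{\ell rk}\ge1.\end{aligned}\tag{P3}$$

**Theorem 1.** *Consider either the nested instances with slopes in a given finite set $W$, with $c=c(W)$, or all nested instances, with $c=2/e$.*

*(a) There is a deterministic $c$-competitive fluid scheduler. There is also a deterministic bandit scheduler whose $c$-regret is at most $LM\sqrt{NT/2}$.*

*(b) For every $\alpha>c$, there are $M,N,L$ and $\eta>0$ such that, for infinitely many $T$, every randomized fluid scheduler has expected $\alpha$-regret at least $\eta T$ on some such instance. This holds even if all jobs arrive at time $0$ and have deadline $T$.*

## IV. Online Optimization via Throughput Scheduling

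A *throughput instance* has utilities $\min\{X,s_j\}$, where $s_j$ is the *size* of job $j$. A *throughput scheduler* is a deterministic fluid scheduler for such instances that never exceeds a size and whose decisions are Borel functions of the sizes.

For $w>0$, let $s_j(w)$ be the length of the interval $\{z\ge0:h_j(z)\ge w\}$. Then

$$f_j(X)=\int_0^\infty\min\{X,s_j(w)\}\,dw.\tag{2}$$

We will simulate one copy of a throughput scheduler for each threshold $w$. Different copies serve the same piece of a job at different times, so each piece must be divided among them.

### A. Splitting rules

A *$c$-splitting rule* for $W$ is a pair of nonnegative Borel functions $\phi(h,w)$ and $\chi(\pi,w)$, with $\chi$ nondecreasing in $\pi$, such that for all $h\in W$ and $\pi\ge0$,

$$\int_0^h\phi(h,w)\,dw\le1,\qquad\int_0^\infty\chi(\pi,w)\,dw\le\pi,\tag{3}$$

$$\phi(h,w)(h-\pi)^++\chi(\pi,w)\ge c\qquad(0<w\le h).\tag{4}$$

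The function $\phi$ divides a piece of work of marginal utility $h$ among the copies. The function $\chi$ divides a shadow price $\pi$ among them, and is used only in the analysis.

**Lemma 1.** *Every finite $W$ has a $c(W)$-splitting rule. The set $(0,\infty)$ has a $(2/e)$-splitting rule.*

*Proof.* Take an optimal solution of P2 and define the nondecreasing functions

$$\chi_k(\pi)=\max_{\ell\le k}\big(c\Delta_k-\phi_{\ell k}(w_\ell-\pi)^+\big)^+.$$

Since $\chi_k(w_r)\le\chi_{rk}$, the inequality $\sum_k\chi_k(\pi)\le\pi$ holds at every $\pi=w_r$. Each $\chi_k$ is convex on $[w_{r+1},w_r]$ and constant above $w_1$, so the inequality holds for all $\pi\ge0$. For $w\in(w_{k+1},w_k]$, set $\phi(w_\ell,w)=\phi_{\ell k}/\Delta_k$ and $\chi(\pi,w)=\chi_k(\pi)/\Delta_k$. Set $\chi=0$ for $w>w_1$. Then (3) and (4) hold.

For the second claim, let $\sigma\in(0,1]$ solve $\sigma e^{1-\sigma}=w/h$, and put

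$$\phi(h,w)=\frac{2e^{\sigma-1}}h,\qquad\chi(\pi,w)=\psi(\pi/w),\qquad\psi(x)=\begin{cases}0,&x\le1/e,\\2/e+2x\ln x,&1/e\le x\le1,\\2/e,&x\ge1.\end{cases}$$

The function $\psi$ is nondecreasing. The first integral in (3) equals $\int_0^12(1-\sigma)\,d\sigma=1$. The second equals

$$\pi\int_0^\infty\frac{\psi(x)}{x^2}\,dx=\pi\Big(2+2\int_{1/e}^1\frac{\ln x}x\,dx\Big)=\pi.$$

With $x=\pi/w$, we have $\phi(h,w)(h-\pi)=2(e^{\sigma-1}-x\sigma)$. For $x\le1/e$, this is at least $2(e^\sigma-\sigma)/e\ge2/e$. For $1/e\le x\le1$, minimizing over all real $\sigma$ shows that it is at least $-2x\ln x$. For $x\ge1$, the term $\chi$ alone equals $2/e$. This proves (4). □

### B. Algorithm Design

Copy $w$ runs a given throughput scheduler with sizes $s_j(w)$ and with the actual arrivals, constraints and rates. Let $y_j^w(t)$ be the work it gives to job $j$ in slot $t$, and let $X_j^w(t)$ be the cumulative amount. The *offer* of job $j$ in slot $t$ is

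$$o_{jt}(z)=\int_0^\infty\mathbf 1\{X_j^w(t-1)\le z<X_j^w(t)\}\,\phi(h_j(z),w)\,dw.\tag{5}$$

The indicator forces $z<s_j(w)$, and hence $w\le h_j(z)$. The value of the best $y$ units on offer is

$$G_{jt}(y)=\max\Big\{\int h_j(z)\xi(z)\,dz:\ 0\le\xi\le o_{jt},\ \int\xi\le y\Big\}.\tag{6}$$

The maximum is attained by taking the smallest $z$ first. The function $G_{jt}$ is concave, nondecreasing and $L$-Lipschitz.

**Algorithm 1: Offers from Threshold Copies (OTC)**

```
for t = 1, 2, ..., T do
    advance every copy by one slot;
    compute the offers (5) and their values (6);
    allocate a feasible y(t) that maximizes Σ_j G_jt(y_j(t));
```

If the slopes lie in a set of size $n$, only $n$ distinct copies are needed.

### C. Main Results

An instance has the *greedy property* if, for every $t$ and every ordering of $J_t$, a single vector $y^\circ\in\mathcal Y_t$ maximizes $y(A)$ for all prefixes $A$. By summation by parts, $y^\circ$ then maximizes every linear function whose coefficients are nonnegative and nonincreasing along the ordering. Instances without budgets have this property: give each machine to its first eligible job.

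**Theorem 2.** *Fix arrivals, constraints and rates with the greedy property. Suppose a throughput scheduler obtains a fraction $\rho$ of the optimal throughput on them for all job sizes. Then OTC, with a $c$-splitting rule for $W$, earns at least $c\rho\,\mathrm{OPT}$ for all utilities with slopes in $W$.*

We first show that accepted offers yield real utility, and then compare them with the work of the copies in each slot. After that, we supply an optimal throughput scheduler and remove the fluid assumption.

*1) Analysis of the offers:*

**Lemma 2.** *For every job, $f_j(X_j)\ge\sum_tG_{jt}(y_j(t))$.*

*Proof.* For fixed $w$ and $z$, the indicator in (5) equals one in at most one slot. By (3), $\sum_to_{jt}(z)\le1$. The sum $\xi$ of the maximizers in (6) therefore satisfies $0\le\xi\le1$ and $\int\xi\le X_j$. Since $h_j$ is nonnegative and nonincreasing, $\int h_j\xi\le\int_0^{X_j}h_j=f_j(X_j)$. □

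**Lemma 3.** *In every slot, $\sum_jG_{jt}(y_j(t))\ge c\int_0^\infty\sum_jy_j^w(t)\,dw$.*

*Proof.* We drop the index $t$. Extend $G_j$ to a concave function on $\mathbb R$ by setting $G_j(y)=Ly$ for $y<0$. By optimality, $\sum_jG_j$ has a supergradient $\pi\ge0$ at $y$ such that $y$ maximizes $\pi\cdot y'$ over $y'\in\mathcal Y$.

Apply the supergradient inequality at the mass of $\xi=o_j\mathbf 1\{h_j>\pi_j\}$, and then use (5) and (4). This gives

$$G_j(y_j)-\pi_jy_j\ \ge\ \int(h_j(z)-\pi_j)^+o_j(z)\,dz\ \ge\ \int_0^\infty y_j^w\big(c-\chi(\pi_j,w)\big)\,dw.\tag{7}$$

Order the jobs by decreasing $\pi_j$ and take the corresponding $y^\circ$. For every $w$, the coefficients $\chi(\pi_j,w)$ are nonincreasing in this same order, and $y^w\in\mathcal Y$. Thus, by (3),

$$\int_0^\infty\sum_jy_j^w\chi(\pi_j,w)\,dw\le\int_0^\infty\sum_jy_j^\circ\chi(\pi_j,w)\,dw\le\pi\cdot y^\circ\le\pi\cdot y.$$

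Summing (7) over $j$ completes the proof. □

*Proof of Theorem 2.* Let $X^*$ be optimal for P1. Copy $w$ completes at least $\rho\sum_j\min\{X_j^*,s_j(w)\}$ work. Integrate over $w$, and apply (2) and Lemmas 2 and 3. □

*2) Throughput in nested clusters:* Rank the jobs lexicographically by $(|S_j|,d_j,j)$. If $j$ precedes $k$ and they share a machine, then (1) holds. In each slot, the *priority rule* takes the machines in index order. Each machine serves its eligible, active, unfinished jobs in rank order. The resulting amounts are continuous in the sizes.

**Lemma 4.** *The priority rule maximizes throughput on every nested instance.*

*Proof.* A schedule is a flow from supplies $v=(t,i)$ to jobs. Order the edges $(v,j)$ by slot, then by machine, then by rank. The rule gives each edge the largest amount compatible with the earlier edges.

Take the lexicographically largest maximum flow, and suppose it first differs from the rule at $(v,j)$. It must be smaller there. Hence, if $v$ is saturated, it sends flow to some job $k$ ranked after $j$. Likewise, if $j$ is saturated, it receives flow from some later supply $v'$.

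Increase $(v,j)$ slightly. Decrease $(v,k)$ if $v$ is saturated, and decrease $(v',j)$ if $j$ is saturated. If both are saturated, also increase $(v',k)$. This edge exists by (1), because $k$ has already arrived. The flow value does not fall, and all other altered edges come after $(v,j)$. This contradicts the choice of the flow. □

*3) Bandit analysis:*

**Lemma 5.** *Without budgets, a deterministic $c$-competitive fluid scheduler yields a deterministic bandit scheduler with $c$-regret at most $LM\sqrt{NT/2}$.*

*Proof.* We will use every machine that has an eligible active job. The other rates may be treated as zero without changing OPT. The fluid shares $x(t)$ can therefore be computed at the end of slot $t$. Increase them, if necessary, so that they sum to one on each used machine.

Let $\tilde x$ denote the actual binary shares, and define the deficits

$$D_j^i(t)=\sum_{\tau\le t}\theta_i^\tau\big(x_j^i(\tau)-\tilde x_j^i(\tau)\big).$$

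In slot $t$, assign machine $i$ to the eligible active job with the largest $D_j^i(t-1)$. Then $\langle D^i(t-1),x^i(t)-\tilde x^i(t)\rangle\le0$, so $\|D^i\|_2^2$ grows by at most $2$ per slot. Since $\sum_jD_j^i=0$,

$$\sum_jD_j^i(T)^+=\tfrac12\|D^i(T)\|_1\le\sqrt{NT/2}.$$

Summing over machines and using the Lipschitz bound proves the claim. □

Theorem 2 and Lemmas 1, 4 and 5 prove Theorem 1(a).

*Discussion:* The $(2/e)$-splitting rule needs no advance information about the utilities or the horizon. A single pool with arbitrary deadlines is nested, so the guarantee also covers the slotted form of the problem in [3].

## V. Limits of Online Scheduling in a Hierarchical Cluster

We now show that no other scheduler improves on OTC. Fix a feasible solution $(V,C,u)$ of P3. We build an instance with $n+1$ phases in which $C_r$ is the expected capacity of phase $r$ and $w_r$ acts as its shadow price. Prices fall over time, so a job gains by waiting. The failure probabilities are chosen to cancel this gain at every level of the hierarchy simultaneously.

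### A. Instance Design

Fix $\varepsilon>0$ and integers $K\ge2$ and $m\ge1$. The machines are the leaves of a complete $K$-ary tree of depth $n$. Each phase has $m$ slots, so $T=(n+1)m$.

*Failures.* Put $g_{\ell r}=(w_\ell-w_r)^++\varepsilon$. Define $q_\ell(r)=1$ for $r<\ell$. For $r\ge\ell$, define

$$q_1(r)=\frac{\varepsilon}{g_{1r}},\qquad q_\ell(r)=\frac{\varepsilon}{g_{\ell-1,\ell}}\cdot\frac{g_{\ell-1,r}}{g_{\ell r}}\quad(\ell\ge2).$$

We have $q_\ell(\ell)=1$, and $g_{\ell-1,r}/g_{\ell r}=1+\Delta_{\ell-1}/g_{\ell r}$ for $r\ge\ell$. Since $g_{\ell r}$ is nondecreasing in $r$, each $q_\ell$ is positive and nonincreasing.

Each node at depth $\ell\ge1$ independently draws a permanent failure time, so that it is still intact in phase $r$ with probability $q_\ell(r)$. The root never fails. A node is *live* if it and all its ancestors are intact. At depth $\ell$, this has probability $P_\ell(r)=q_1(r)\cdots q_\ell(r)$.

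Let $b_\ell=\varepsilon P_\ell(\ell)$. Induction on $\ell$ gives the first relation below, and monotonicity of $P_\ell$ gives the second:

$$P_\ell(r)g_{\ell r}=b_\ell\quad(r\ge\ell),\qquad P_\ell(r)g_{\ell r}\ge b_\ell\quad(r<\ell).\tag{8}$$

All these probabilities are at least $P_{\min}=P_n(n+1)>0$, which does not depend on $K$.

*Rates.* In phase $r$, a live leaf has rate $\gamma C_r/P_n(r)$ and every other leaf has rate zero. The constant $\gamma>0$ is small enough that all rates are at most one. We measure work in units of $U=\gamma mK^n$. The expected capacity of phase $r$ is then $C_r$.

*Jobs.* Let $\bar C=\sum_rC_r$. Each node $v$ at depth $\ell\ge1$ carries one job, with arrival time $0$ and deadline $T$. The job is eligible on the leaves below $v$, and its utility is $w_\ell\min\{X,s_\ell\}$, where

$$s_\ell=\frac{V_\ell+\varepsilon\bar C}{K^\ell b_\ell}.$$

Every realization is a nested instance with slopes in $W$.

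### B. Performance of Online and Offline Schedulers

**Theorem 3.** *On this random instance, in units of $U$, every randomized fluid scheduler satisfies*

$$\mathbb E[\mathrm{ALG}]\le\sum_\ell V_\ell+\sum_rw_rC_r+n\varepsilon\bar C,\tag{9}$$

*whereas*

$$\mathbb E[\mathrm{OPT}]\ge1-(KP_{\min})^{-1/2}.\tag{10}$$

*Proof.* We use the following fact. Let $\Lambda_1,\dots,\Lambda_R$ be a nonnegative martingale with mean one, and let $Y_r\ge0$ be adapted, with $\sum_rY_r\le s$. Then

$$\mathbb E\sum_rY_r\Lambda_r=\mathbb E\Big[\Lambda_R\sum_rY_r\Big]\le s.\tag{11}$$

*1) The online bound.* Consider the filtration generated by the scheduler's coins and the states of all nodes through phase $r$. Let $Y_{vr}$ be the work given to job $v$ in phase $r$, not counting work beyond its size. Writing $\ell(v)$ for the depth of $v$,

$$\mathrm{ALG}\le\sum_rw_r\sum_vY_{vr}+\sum_{v,r}(w_{\ell(v)}-w_r)^+Y_{vr}.$$

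The first term has expectation at most $\sum_rw_rC_r$.

For $v$ at depth $\ell$, the process $\Lambda_{vr}=\mathbf 1\{v\text{ live in phase }r\}/P_\ell(r)$ is a martingale with mean one, because failures are independent and permanent. Also, $Y_{vr}=0$ unless $v$ is live. It follows that

$$(w_\ell-w_r)^+Y_{vr}\le b_\ell\Lambda_{vr}Y_{vr}.$$

Indeed, this follows from (8) for $r\ge\ell$, and the left side is zero for $r<\ell$. By (11), the jobs at depth $\ell$ contribute at most $K^\ell b_\ell s_\ell=V_\ell+\varepsilon\bar C$ in expectation. This proves (9).

*2) The offline bound.* For a given realization, let $F_k$ be the largest total work that can be delivered to the jobs of depth at most $k$, within their sizes. Compute a maximum flow for depth $1$, then augment it after adding depth $2$, and so on. An augmenting path never reduces the total received by a job. The final flow therefore attains every $F_k$ at once, and

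$$\mathrm{OPT}\ge\sum_k\Delta_kF_k.\tag{12}$$

Fix $k$, and ignore phases with $C_r=0$, for which $u_{\ell rk}=0$. For $v$ at depth $\ell\le k$, let $Z_{vr}$ be the capacity of the leaves below $v$ in phase $r$. Its mean, given that $v$ is live, is $z_{\ell r}=C_r/(K^\ell P_\ell(r))$. Give job $v$ the amount

$$\frac{u_{\ell rk}}{C_r}\min\{Z_{vr},z_{\ell r}\},$$

drawn evenly from its live leaves.

This allocation is feasible. Each leaf gives up at most a fraction $\sum_\ell u_{\ell rk}/C_r\le1$ of its capacity. By (8) and P3, job $v$ receives in total at most

$$\sum_r\frac{u_{\ell rk}}{K^\ell P_\ell(r)}\le\frac{\sum_ru_{\ell rk}g_{\ell r}}{K^\ell b_\ell}\le s_\ell.$$

Now condition on $v$ being live in phase $r$. If $\ell=n$, then $Z_{vr}/z_{\ell r}=1$. Otherwise, this ratio is an average of $K$ independent variables, one for each child, with mean one and values in $[0,1/P_{\min}]$. Its variance is at most $1/(KP_{\min})$. Hence the conditional mean of $\min\{Z_{vr}/z_{\ell r},1\}$ is at least $1-(KP_{\min})^{-1/2}$.

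The expected number of live nodes at depth $\ell$ is $K^\ell P_\ell(r)$, so

$$\mathbb E[F_k]\ge\big(1-(KP_{\min})^{-1/2}\big)\sum_{\ell,r}u_{\ell rk}.$$

Together with (12) and the last constraint of P3, this proves (10). □

To prove Theorem 1(b) for finite $W$, take an optimal solution of P3 and let $\alpha>c(W)$. Choose $\varepsilon$ small, and then $K$ large. By Theorem 3, the expected $\alpha$-regret is at least a positive constant times $U$. As $m$ grows, $U$ is proportional to $T$, while $M$, $N$ and $L$ stay fixed. For each scheduler, some realization has at least this expected regret.

### C. The constant $2/e$

The next lemma extends Theorem 1(b) to unrestricted utilities, and so completes the proof of Theorem 1.

**Lemma 6.** *For $W_n=\{1,1/2,\dots,1/n\}$, we have $c(W_n)\le2/e+O(1/\ln n)$.*

*Proof.* Set $V_\ell=1/\ell$, set $C_r=1$ for $r\le n$, and set $C_{n+1}=0$. The objective of P3 is then $2\ln n+O(1)$.

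For each $k\le n/e$, define

$$H(Q)=Q\big(1-\ln(Q/k)\big),\qquad k\le Q<ek.$$

This function decreases from $k$ to $0$ and satisfies $-H'(Q)=1-H(Q)/Q$. For $r\ge k$, let $u_{\ell rk}$ be the length of the set

$$\{Q\in[k,ek):\ \lceil H(Q)\rceil=\ell,\ \lfloor Q\rfloor=r\}.$$

For $r<k$, put $u_{krk}=1$. All remaining entries of $u$ are zero.

Since $ek\le n$, we have $\sum_\ell u_{\ell rk}\le C_r$. On the set above, $\ell\ge H(Q)$ and $r\le Q$, so $(1-\ell/r)^+\le-H'(Q)$. The entries with $r<k=\ell$ have coefficient zero in the first constraint of P3. Therefore

$$\sum_r\Big(\frac1\ell-\frac1r\Big)^+u_{\ell rk}\le\frac1\ell\int_{\{\lceil H\rceil=\ell\}}-H'(Q)\,dQ=V_\ell.$$

Finally, $\sum_{\ell,r}u_{\ell rk}=(k-1)+(e-1)k=ek-1$, which gives

$$\sum_{\ell,r,k}\Delta_ku_{\ell rk}=\sum_{k\le n/e}\frac{ek-1}{k(k+1)}=e\ln n-O(1).$$

Dividing $(V,C,u)$ by this quantity gives a feasible solution of P3 with the stated value. □

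## VI. Extension to Jobs with Budgets

In this section all schedulers are fluid, and every job is eligible on every machine.

The model of [1] limits the spending of a job over its whole lifetime. With adversarial rates this permits no constant ratio, as is familiar from adversarial bandits with knapsacks [19]. To see this, take one machine and one job with $f(X)=X$ and enough money for one slot. Let the rate be $2^{t-T}$ up to a random slot $\tau\le T$ and zero afterwards, where $\Pr(\tau\ge t)=2^{1-t}$. By (11), any scheduler earns at most $2^{1-T}$ in expectation, while the optimum earns $(T+1)2^{-T}$.

We therefore consider finite per-slot budgets, which are a strict form of the pacing constraints in [1]. With unit prices, they are limits on parallelism.

**Theorem 4.** *With per-slot budgets and arbitrary arrivals and rates:*

*(a) if all deadlines are equal, the ratio $2/e$ is achievable, as is $c(W)$ for slopes in a finite set $W$;*

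*(b) if deadlines are arbitrary, the optimal ratio is exactly $1-1/e$.*

*Proof of (a).* Let $\kappa(b)$ be the most work that money $b$ can buy in the current slot. This function is concave, nondecreasing and piecewise linear. Given an ordering of the jobs, let them buy shares in turn, in decreasing order of $\theta_i^t/p_i$. Each prefix $A$ receives $\kappa(\beta(A))$, so the greedy property holds. By Theorem 2, it remains to maximize throughput online.

Let $R_j$ be the unfinished size of job $j$. Choose $y\in\mathcal Y_t$ to minimize $\sum_j(R_j-y_j)^2/\beta_j$. This projection is continuous in $R$, and $y\le R$ because $\mathcal Y_t$ is closed downward.

By optimality, $y$ maximizes $\pi\cdot y'$ for $\pi_j=(R_j-y_j)/\beta_j$. Let $A_\lambda=\{j:\pi_j>\lambda\}$. Since $\pi\cdot y'=\int_0^\infty y'(A_\lambda)\,d\lambda$, the greedy property implies $y(A_\lambda)=\kappa(\beta(A_\lambda))$ for all $\lambda\ge0$.

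Put $\Gamma(\lambda)=\sum_j(R_j-\lambda\beta_j)^+$. Use tildes for any competing schedule and primes for values after the slot. We show by induction that $\Gamma\le\tilde\Gamma$ on $[0,\infty)$. Arrivals add the same term to both sides.

For a service step, fix $\lambda$ and put $A=A_\lambda$. Let $\mu\ge0$ be a supergradient of $\kappa$ at $\beta(A)$, and let $\nu=\kappa(\beta(A))-\mu\beta(A)$. Then $\kappa(b)\le\nu+\mu b$ for all $b\ge0$. With $B=\{j:\tilde R_j>(\lambda+\mu)\beta_j\}$,

$$\begin{aligned}\Gamma'(\lambda)&=R(A)-(\lambda+\mu)\beta(A)-\nu\le\Gamma(\lambda+\mu)-\nu\le\tilde\Gamma(\lambda+\mu)-\nu\\&\le\tilde R(B)-\lambda\beta(B)-\kappa(\beta(B))\le\tilde\Gamma'(\lambda).\end{aligned}$$

At the common deadline, $\Gamma(0)$ is the total unfinished work. The rule is therefore optimal. □

*Proof of (b).* The guarantee is the standard potential argument [8]–[10]. For a size $s>0$, let

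$$\Phi^s(X)=\int_0^{\min\{X,s\}}\frac{e-e^{z/s}}{e-1}\,dz,$$

and let $\Phi^0=0$. Put $\Phi_j=\int_0^\infty\Phi^{s_j(w)}dw$. With $a=(\Phi^s)'(X)\in[0,1]$, we have $\min\{Y,s\}\le aY+(1-a)s$ and $(1-a)s=\frac e{e-1}\min\{X,s\}-\Phi^s(X)$. Integrating over $w$ gives

$$f_j(Y)\le\Phi_j'(X)Y-\Phi_j(X)+\tfrac e{e-1}f_j(X).\tag{13}$$

In each slot, maximize the sum of the $\Phi_j$ at the resulting cumulative work. By concavity and optimality, the increase of this sum in slot $t$ is at least $\sum_j\Phi_j'(X_j)y_j^*(t)$, where $X_j$ is the final work and $y^*$ is the offline optimum. Thus $\sum_j\Phi_j'(X_j)X_j^*\le\sum_j\Phi_j(X_j)$, and (13) gives the ratio $1-1/e$.

For the converse, we use recursive intervals, as in [11]. Take a complete $K$-ary tree of depth $K$. Its nodes, in preorder, are the slots. Its $N=K^K$ leaves, from left to right, are the jobs. Measure work in units of $1/N$. Job $j$ arrives at time $0$ and expires after the slot of leaf $j$. It has utility $\min\{X,1\}$ and budget $\beta_j=(K+1)^{N-j}$. There are $\beta_1$ machines of unit price.

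Each internal node independently cancels one uniformly random child. A node *survives* if neither it nor an ancestor is cancelled. At depth $d$ this has probability $q^d$, where $q=1-1/K$. In the slot of a surviving node whose last leaf is $j$, exactly $\beta_j$ machines run at equal rates. Their total work is $K^{K-d-1}$ if $d<K$, and $1$ if $d=K$. Other slots supply nothing.

The total supply is always $N$, and $\mathrm{OPT}=N$: each surviving internal node serves the jobs below its cancelled child, and each surviving leaf serves itself.

In the slot of a node, the jobs to its left have expired. The jobs to its right can jointly afford at most a fraction $1/K$ of its supply, so such work totals at most $N/K$. For work given to a job below a node of depth $d$, charge a fraction $q^{K-d}$ to the job and the rest to the slot.

The history through a node's slot is independent of that node's cancellation. Hence $q^{-d}\mathbf 1\{\text{the ancestor at depth }d\text{ survives}\}$ is a martingale along the slots of a job's ancestors. By (11), each job is charged at most $q^K$ in expectation. The expected charge to the slots is at most

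$$\sum_{d<K}(1-q^{K-d})\frac{Nq^d}K=N(1-2q^K).$$

Thus $\mathbb E[\mathrm{ALG}]/N\le1-q^K+1/K$, which tends to $1-1/e$. □

## VII. Conclusion and Future Works

We have determined the cost of arbitrary machine variability in nested clusters. One linear program gives both an optimal scheduler and a worst-case failure process for each finite set of marginal utilities, and the infimum of its values is $2/e$. Since throughput can be maximized online in these clusters, the factor lost in Theorem 2 cannot be improved.

The hard instances use wide trees whose depth grows with the number of slopes, and the optimal ratio at a fixed depth remains open. So does the ratio for a single pool with deadlines and no budgets, which lies between $2/e$ and the bound $4/5$ of [3]. Finally, our additive term under bandit feedback is sublinear only when $N=o(T)$ for fixed $M$ and $L$, and we do not claim that it is optimal.
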